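\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathbf{I}}
\newcommand{\one}{\boldsymbol{1}_m}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\be}{\boldsymbol{\eta}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Exponential Consistency of M-estimators\\
in Generalized Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bratsberg, Thoresen and Ghosh gave an exponential tail bound for M-estimators of
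the regression coefficients in generalized linear mixed models. Their argument
uses convexity and three theorems on empirical processes. We give a short,
self-contained proof of the same bound, with the same constants. It applies
Markov's inequality to a nonnegative supremum whose mean is already exponentially
small, so no concentration inequality for suprema is needed. Convexity of the loss
and the assumption on the truncation error turn out to be unnecessary. We deduce
exponential consistency, and mark out the scope of the bound with examples from
linear and logistic mixed models.
\end{abstract}

\textbf{Keywords:} M-estimators, Mixed models, Exponential tail bound, Markov's
inequality.

\section{Introduction}

Generalized linear mixed models (GLMMs) describe responses that are observed in
clusters. They can be fitted by maximum likelihood, or by robust M-estimators such
as the minimum density power divergence estimator (MDPDE) of \citet{basu}.
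\citet{BTG}, henceforth BTG, gave an exponential tail bound for a class of such
estimators, extending a bound of \citet{FS} for univariate responses. Bounds of
this kind are the basic tool for proving sure screening properties.

The argument of BTG, like that of Fan and Song, has four parts. Convexity confines
the estimator to a small ball. The symmetrization theorem, and then the
contraction theorem \citep{LT}, bound the mean of an empirical supremum over that
ball. The concentration theorem of \citet{massart} turns this into a tail bound.
\citet{vdG} follows the same pattern with Bousquet's inequality. The closest
alternative we know is that of \citet{BDS}, who bound exponential moments of a
supremum for convex Lipschitz losses. Their radius is governed by an almost sure
bound on the covariates, whereas the radius needed here is governed by a second
moment. \citet{ZEI} treat nonconvex losses by chaining and peeling.

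In this paper, we take the supremum over the true parameter together with the
parameters \emph{outside} the small ball, and subtract a quadratic. The result is
nonnegative, and it is large whenever the estimator is far from the truth. One
elementary inequality replaces the observations, one at a time, by linear
functions. After that the supremum is exactly zero unless a single sum of
independent vectors is large. A first moment therefore gives the whole tail bound.
There is no localization, peeling, ghost sample or concentration of a supremum,
and no result on empirical processes is quoted.

The individual devices are known. The replacement inequality merges the Jensen
step of symmetrization with the two-point proof of contraction, in the form with
an arbitrary additive term used by \citet{MZ}. Quadratic offsets were developed by
\citet{LRS}. Obtaining a tail bound from the mean of a positive part is an idea
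found in \citet{panchenko}, and the use of $\cosh$ for sums of vectors follows
\citet{pinelis}. Our contribution is to combine them through the choice of index
set above, and to show that the truncation error needs no assumption of its own.

\section{M-estimators for generalized linear mixed models}

A cluster consists of a response $\by\in\mathbb{R}^m$ and design matrices
$\bX\in\mathbb{R}^{m\times p}$ and $\bZ\in\mathbb{R}^{m\times q}$. The random
effect $\bu\in\mathbb{R}^q$ is centered Gaussian with variance parameter $\be$.
Given the design and $\bu$, the coordinates of $\by$ are independent with
densities
\begin{equation}\label{eq:model}
\exp\{y_j\theta_j-b(\theta_j)+c(y_j)\},\qquad
\boldsymbol{\theta}=\bX\bb+\bZ\bu .
\end{equation}
We observe $n$ independent copies $(\by_i,\bX_i)$ of $(\by,\bX)$ and write
$\mathbb{P}_n$ for the average over them. For a continuously differentiable loss
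$\rho$, the M-estimator and its target are
\begin{equation*}
(\widehat\bb,\widehat\be)=\argmin_{\bb,\be}\mathbb{P}_n\rho(\by,\bX\bb,\be),
\qquad
(\bb_0,\be_0)=\argmin_{\bb,\be}\E\rho(\by,\bX\bb,\be).
\end{equation*}
The dimension $p$ is fixed and the cluster size $m$ may vary with $n$. The
nuisance parameter enters the bounds through the event
\[
\Omega_n=\bigl\{\mathbb{P}_n\rho(\by,\bX\widehat\bb,\be_0)\le
\mathbb{P}_n\rho(\by,\bX\bb_0,\be_0)\bigr\}.
\]

\section{Main Results: Tail Bound and Exponential Consistency}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest
absolute entry, $\one$ for the vector of ones and $\ind$ for an indicator. The
assumptions are numbered as in BTG. Constants in them that carry no subscript $n$
do not depend on $n$ or $m$.

\begin{itemize}
\item[\textit{A.1}] The parameter $\bb$ ranges over a ball $\mathcal{B}$, open or
closed, with center $\bb_0$ and radius $B>0$.
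\item[\textit{A.2}] $\E\|\bX^T\one\|^2\le mC$ for some $C>0$.
\item[\textit{A.3$'$}] There is $J<\infty$ such that
$\E\{\bv^T\nabla_{\bb}\rho(\by,\bX\bb,\be_0)\}^2\le J\|\bv\|^2$ for all
$\bb\in\mathcal{B}$ and $\bv\in\mathbb{R}^p$.
\item[\textit{A.4}] There is $V>0$ such that
$\E[\rho(\by,\bX\bb,\be_0)-\rho(\by,\bX\bb_0,\be_0)]\ge V\|\bb-\bb_0\|^2$ on
$\mathcal{B}$.
\item[\textit{A.5}] Let
$\Lambda_n=\{(\by,\bX):\|\by\|_\infty\le K_n^*,\ \|\bX\|_\infty\le K_n\}$, where
$K_n\to\infty$. There is $k_n>0$ such that, on $\Lambda_n$ and for all
$\bb,\bb'\in\mathcal{B}$,
\[
|\rho(\by,\bX\bb,\be_0)-\rho(\by,\bX\bb',\be_0)|\le k_n|\one^T\bX(\bb-\bb')|.
\]
\end{itemize}

Assumption A.3 of BTG asks for a convex loss and for an information matrix
$\E[\nabla\rho\,\nabla\rho^T]$ that is bounded in norm and positive definite at
$(\bb_0,\be_0)$. The norm bound alone implies A.3$'$. Their A.6 asks that the
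complement of $\Lambda_n$ contribute $o(mC/n)$ to the excess risk near $\bb_0$,
and we do not use it. The following theorem therefore contains Theorem~1 of BTG.

\begin{theorem}[Exponential tail bound]\label{thm:tail}
Assume A.1, A.2, A.3$'$, A.4 and A.5. For every $t>0$ and all sufficiently
large $n$,
\begin{equation}\label{eq:main}
\Pr\left(\sqrt{\frac nm}\,\|\widehat\bb-\bb_0\|\ge
\frac{16k_nC^{1/2}}{V}(1+t)\right)
\le\exp\left(-\frac{2Ct^2}{K_n^2}\right)+n\Pr(\Lambda_n^c)+\Pr(\Omega_n^c).
\end{equation}
Explicitly, \eqref{eq:main} holds as soon as both of the following do:
\[
\text{\rm(i)}\ \ K_n^2\ge C\ \text{ and }\ 8mk_n^2K_n^2\ge J;\qquad
\text{\rm(ii)}\ \ K_n^2\ge Ct^2\ \text{ or }\ 16k_nK_n\ge VB\sqrt p .
\]
If $m$ is bounded, or if $\inf_nk_n>0$, the threshold for $n$ can be chosen
independently of $t$.
\end{theorem}

\noindent\textit{Proof:}
Put
\[
\sigma=k_n\sqrt{mC},\qquad a=4(1+t),\qquad R=\frac{4a\sigma}{V\sqrt n},\qquad
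\lambda=\frac{Ct}{K_n^2},\qquad \pi_n=\Pr(\Lambda_n^c).
\]
The claim reads
$\Pr(\|\widehat\bb-\bb_0\|\ge R)\le e^{-2\lambda t}+n\pi_n+\Pr(\Omega_n^c)$. It
is trivial unless
\begin{equation}\label{eq:wlog}
R\le B\qquad\text{and}\qquad n\pi_n\le1-e^{-2\lambda t}\le\min(1,2\lambda t),
\end{equation}
so we assume \eqref{eq:wlog}. Let $\mathcal{E}$ be the event that
$\|\widehat\bb-\bb_0\|\ge R$, that $\Omega_n$ occurs, and that all $n$
observations lie in $\Lambda_n$. It suffices to show that
$\Pr(\mathcal{E})\le e^{-2\lambda t}$. We do so under (i) and (ii), and check
these conditions at the end.

\medskip\noindent\textit{Step 1: Truncation.}
For $\bv\in\mathcal{B}-\bb_0$, let
$g_i(\bv)=\rho(\by_i,\bX_i(\bb_0+\bv),\be_0)-\rho(\by_i,\bX_i\bb_0,\be_0)$. Set
$f_i=g_i$ and $\bw_i=k_n\bX_i^T\one$ if $(\by_i,\bX_i)\in\Lambda_n$, and set both
equal to zero otherwise. Write $F(\bv)=\E f_i(\bv)$. By A.5 and A.2,
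\begin{equation}\label{eq:lip}
|f_i(\bv)-f_i(\bv')|\le|\bw_i^T(\bv-\bv')|,\qquad
\E\|\bw_i\|^2\le\sigma^2,\qquad \|\bw_i\|\le k_nmK_n\sqrt p .
\end{equation}
Writing $g_i(\bv)$ as the integral of its derivative along the segment from $0$
to $\bv$, we get $\E g_i(\bv)^2\le J\|\bv\|^2$ from A.3$'$. Hence A.4 and the
Cauchy--Schwarz inequality give
\begin{equation}\label{eq:bias}
F(\bv)\ge V\|\bv\|^2-\sqrt{J\pi_n}\,\|\bv\| .
\end{equation}
By (i) and \eqref{eq:wlog}, $\sqrt{J\pi_n}\le4\sigma t/\sqrt n\le VR/4$. Therefore
\begin{equation}\label{eq:growth}
F(\bv)\ge\tfrac34V\|\bv\|^2\quad\text{on}\quad
\Theta=\{0\}\cup\{\bv\in\mathcal{B}-\bb_0:\|\bv\|\ge R\}.
\end{equation}

\medskip\noindent\textit{Step 2: Markov's inequality.}
All suprema below are over $\Theta$. They are suprema of bounded continuous
functions, and so are measurable. Define
\[
T=\sup_{\bv}\Bigl\{\sum_{i=1}^n\bigl[F(\bv)-f_i(\bv)\bigr]
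-\frac{nV}2\|\bv\|^2\Bigr\}.
\]
Taking $\bv=0$ shows that $T\ge0$. On $\mathcal{E}$, the point
$\widehat\bv=\widehat\bb-\bb_0$ lies in $\Theta$ and satisfies
$\sum_if_i(\widehat\bv)\le0$, so \eqref{eq:growth} gives
$T\ge nVR^2/4=4a^2\sigma^2/V$.

To bound $\E T$, let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform
signs, independent of the data. For any bounded continuous function $A$ on
$\Theta$,
\begin{align}
\E\sup\{A+F-f_i\}
&\le\E\sup_{\bv,\bv'}\Bigl\{\frac{A(\bv)+A(\bv')}2+f_i(\bv)-f_i(\bv')\Bigr\}
\nonumber\\
&\le\E\sup_{\bv,\bv'}\Bigl\{\frac{A(\bv)+A(\bv')}2+\bw_i^T(\bv-\bv')\Bigr\}
=\E\sup_{\bv}\{A(\bv)+2\varepsilon_i\bw_i^T\bv\}.\label{eq:swap}
\end{align}
For the first inequality, write $A+F-f_i=\frac12(A+2F)+\frac12(A-2f_i)$ and use
$\sup(A+2F)\le\E\sup(A+2f_i)$. The second is \eqref{eq:lip}; the absolute value
can be dropped because $\bv$ and $\bv'$ may be exchanged. The equality is the
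average over $\varepsilon_i=\pm1$.

Apply \eqref{eq:swap} to $T$ for $i=1,\dots,n$ in turn. Each time, condition on
$(\by_j,\bX_j,\varepsilon_j)_{j\ne i}$ and let $A$ collect all terms but the
$i$th. With $\bS=\sum_i\varepsilon_i\bw_i$, this gives
\[
\E T\le\E\sup_{\bv}\Bigl\{2\bS^T\bv-\frac{nV}2\|\bv\|^2\Bigr\}.
\]
The last supremum is at most $2\|\bS\|^2/(nV)$. It equals zero when
$\|\bS\|\le nVR/4=a\sigma\sqrt n$, because every nonzero point of $\Theta$ has
norm at least $R$. Putting $\xi=\|\bS\|/(\sigma\sqrt n)$, we conclude from
Markov's inequality that
\begin{equation}\label{eq:key}
\Pr(\mathcal{E})\le\frac{\E[\xi^2\,\ind(\xi>a)]}{2a^2}.
\end{equation}

\medskip\noindent\textit{Step 3: The sum $\bS$.}
By \eqref{eq:lip}, $\E\xi^2\le1$, so $\Pr(\mathcal{E})\le1/32<e^{-2}$. This
settles the case $\lambda t\le1$.

Suppose that $\lambda t>1$, so that the second alternative of (ii) holds. For any
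vectors $\bs$ and $\bw$,
\begin{equation}\label{eq:cosh}
\tfrac12\bigl(\cosh\|\bs+\bw\|+\cosh\|\bs-\bw\|\bigr)\le\cosh\|\bs\|\,\cosh\|\bw\|.
\end{equation}
Indeed, $\cosh\sqrt x$ is convex on $[0,\infty)$, as its power series shows. For
given $\|\bs\|$ and $\|\bw\|$, the left side is therefore nondecreasing in
$|\bs^T\bw|$, and equality holds for parallel vectors. Let
$\mu=\lambda/(\sigma\sqrt n)$. By \eqref{eq:lip}, $R\le B$ and (ii),
\[
\mu\|\bw_i\|\le\frac{t\sigma\sqrt p}{\sqrt n\,k_nK_n}
\le\frac{VB\sqrt p}{16k_nK_n}\le1 .
\]
Using \eqref{eq:cosh} once for each sign, and then $\cosh x\le1+x^2$ on $[0,1]$,
we obtain
\[
\E\cosh(\lambda\xi)\le\bigl(\E\cosh(\mu\|\bw_1\|)\bigr)^n
\le(1+\lambda^2/n)^n\le e^{\lambda^2}.
\]
Since $\lambda a>2$, the function $x^2e^{-\lambda x}$ decreases on $[a,\infty)$,
and so $\xi^2\ind(\xi>a)\le2a^2e^{-\lambda a}\cosh(\lambda\xi)$. As $a\ge4t$, and
$\lambda\le t$ by (i), inequality \eqref{eq:key} gives
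$\Pr(\mathcal{E})\le e^{\lambda^2-\lambda a}\le e^{-2\lambda t}$.

\medskip
It remains to check (i) and (ii) for large $n$. Inequality \eqref{eq:bias} used
neither of them. Taking $\|\bv\|=B/2$ in it, and using $F(\bv)\le\sigma\|\bv\|$
and $\pi_n\le1/n$, gives $\sigma\ge VB/2-\sqrt{J/n}$. Thus \eqref{eq:wlog} forces
$mk_n^2\ge(VB)^2/(16C)$ once $n\ge16J/(VB)^2$. Since $K_n\to\infty$, condition
(i) follows for $n$ beyond a threshold independent of $t$. So does the second
alternative of (ii), if $m$ is bounded or $\inf_nk_n>0$. In every case, the first
alternative of (ii) holds for fixed $t$ and large $n$. \hfill$\square$

\bigskip
Conditions (i) and (ii) concern a single $n$, so they can also be used when the
constants vary with $n$, for instance when $J$ is of order $m$. If $\widehat\bb$
is computed over all of $\mathbb{R}^p$ and the loss is convex there, the proof
applies whenever $R<B$: in Step~2, replace $\widehat\bv$ by
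$R\widehat\bv/\|\widehat\bv\|$.

The proof also avoids two difficulties in the argument of BTG. That argument uses
$\|\bX^T\one\|\le\sqrt m\,K_n$ on $\Lambda_n$, which fails for $\bX=K_n\one$ when
$m>1$. Also, A.6 controls the truncation error only at radii corresponding to
bounded $t$, while exponential consistency needs $t\to\infty$.

For exponential consistency we add the three tail assumptions of BTG. All
constants in them are positive, and $\theta_j$ is the linear predictor in
\eqref{eq:model} that generates the data.

\begin{itemize}
\item[\textit{A.7}]
$\sum_{j=1}^m\E\bigl[e^{b(\theta_j+s_0)-b(\theta_j)}
+e^{b(\theta_j-s_0)-b(\theta_j)}\bigr]\le s_1$.
\item[\textit{A.8}] $\Pr(\|\bX\|_\infty>x)\le(r_1-s_1)\exp(-r_0x^\delta)$ for all
large $x$.
\item[\textit{A.9}] $\Pr(\Omega_n^c)\le r_2\exp(-r_3n)$.
\end{itemize}

The next statement is Theorem~2 of BTG, with the truncation level and the rate
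that appear in their proof written out.

\begin{theorem}[Exponential consistency]\label{thm:cons}
Add A.7--A.9 to the assumptions of Theorem~\ref{thm:tail}, with
$K_n^*\ge r_0K_n^\delta/s_0$, and let $n/(K_n^2k_n^2m)\to\infty$. For every
$c_1>0$ and all sufficiently large $n$,
\[
\Pr\bigl(\|\widehat\bb-\bb_0\|\ge c_1\bigr)\le
\exp\left(-\frac{c_1^2V^2}{512}\,\frac{n}{K_n^2k_n^2m}\right)
+nr_1\exp(-r_0K_n^\delta)+r_2\exp(-r_3n).
\]
\end{theorem}

\noindent\textit{Proof:}
By \eqref{eq:model},
$\E[e^{\pm s_0y_j}\mid\theta_j]=e^{b(\theta_j\pm s_0)-b(\theta_j)}$, so A.7 says
that $\sum_j\E[2\cosh(s_0y_j)]\le s_1$. This has two consequences. First,
$m\le s_1/2$, so for large $n$ inequality \eqref{eq:main} holds for all $t>0$.
Second, $\Pr(\|\by\|_\infty>K_n^*)\le s_1e^{-s_0K_n^*}$ by Markov's inequality,
which together with A.8 gives $\Pr(\Lambda_n^c)\le r_1\exp(-r_0K_n^\delta)$. Now
take $1+t=c_1V\sqrt n/(16k_n\sqrt{mC})$. This tends to infinity, so eventually
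$t\ge(1+t)/2$, and \eqref{eq:main} and A.9 give the result. \hfill$\square$

\bigskip
As in BTG, $K_n$ is to be taken large enough to make the middle term small, for
example with $K_n^\delta/\log n\to\infty$. If $s_1$ and $r_1$ are allowed to grow
with $m$, the same proof applies provided that $\inf_nk_n>0$.

\section{Illustrations}

Neither example is needed for the proofs above. In both, $p=q=1$ and $\bZ=\one$.

\subsection{Linear mixed effects regression: a nonconvex loss}

Fix $m$, let $\bX=x\one$ for a bounded nonzero covariate $x$, and let $\by$ given
$x$ be $\mathcal{N}(x\beta_0\one,\Sigma)$, with $\Sigma$ positive definite. At the
true variance parameter, the MDPDE loss with tuning parameter $\alpha>0$ is a
constant minus
\[
Le^{-\alpha Q/2},\qquad Q=(\by-x\beta\one)^T\Sigma^{-1}(\by-x\beta\one),
\]
for some $L>0$. This loss is strictly concave on $\mathcal{B}$ when
$|\one^T\Sigma^{-1}\by|$ is large enough, so A.3 of BTG fails. Put
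$\kappa=\one^T\Sigma^{-1}\one$. The derivative of the loss with respect to
$x\beta$ has absolute value at most
$L\alpha\sqrt{\kappa Q}\,e^{-\alpha Q/2}\le L\sqrt{\alpha\kappa}$. This gives
A.3$'$, and A.5 with $k_n=L\sqrt{\alpha\kappa}/m$. A Gaussian integral shows that
the excess risk is
\[
L(1+\alpha)^{-m/2}\,
\E\left[1-\exp\left\{-\frac{\alpha\kappa x^2(\beta-\beta_0)^2}{2(1+\alpha)}\right\}\right],
\]
so A.4 holds on any bounded interval. Hence, for large $n$, this estimator
satisfies \eqref{eq:main} for all $t>0$.

\subsection{Logistic mixed effects regression: uniformity in $t$}

Theorem~\ref{thm:tail} lets the threshold for $n$ depend on $t$ only when $m$ is
unbounded and $\inf_nk_n=0$. This exception cannot be removed, even under all of
A.1--A.6.

Take a logistic model with true coefficient $0$, random intercept variance $1/2$
and $m=n^4$, where $n\ge2$. Let $\bX=\tau\one/\sqrt m$, where $\tau$ is
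independent of the random intercept, equals $n^2$ with probability $1/m$, and
equals $1$ otherwise. Then $\E\tau^2\le2$, and each $e_j=2y_j-1$ is a uniform sign
independent of $\tau$. For $|\beta|\le1$ and $0\le\eta\le1$, use the convex loss
\[
\rho=\sqrt{1+\zeta^2}-3e_1\zeta+(\eta-y_2)^2,\qquad
\zeta=\one^T\bX\beta/\sqrt m=\tau\beta .
\]
Its target is $(0,1/2)$. The gradient there is $(-3e_1\tau,-e_2)$, and all four
sign patterns of $(e_1,e_2)$ occur, so the information matrix is positive
definite. Its norm is everywhere at most $36$. The other assumptions hold with
$B=1$, $C=2$, $V=1/3$, $k_n=4/\sqrt m$ and $K_n=K_n^*=n^{1/4}$. Here $\Lambda_n$
has probability one, so A.6 is trivial. So does $\Omega_n$, because the loss
separates in $\beta$ and $\eta$.

With probability at least $1/(2n^3)$, exactly one cluster has $\tau=n^2$. The
$\beta$-derivative of its loss has constant sign and absolute value at least
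$2n^2$, while the other clusters contribute at most $4(n-1)$ in total. On this
event $|\widehat\beta|=1$. Now choose $t$, of order $\sqrt n$, so that $R=1/2$.
The left side of \eqref{eq:main} is at least $1/(2n^3)$, and the right side is at
most $e^{-c\sqrt n}$ for some $c>0$. Thus \eqref{eq:main} fails along this
sequence of values of $t$.

\section{Conclusions}

The tail bound of BTG follows from Markov's inequality, the replacement inequality
\eqref{eq:swap} and an estimate for one sum of independent vectors. It holds with
the original constants, and without convexity, positive definiteness of the
information matrix or Assumption A.6. The mixed model structure is used only to
bound the tails of the response in Theorem~\ref{thm:cons}. The main restriction
that remains is A.5, which makes the loss on $\Lambda_n$ depend on $\bb$ only
through $\one^T\bX\bb$.

\begin{thebibliography}{99}

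\bibitem[Basu et~al.(1998)]{basu}
A.~Basu, I.~R. Harris, N.~L. Hjort and M.~C. Jones.
Robust and efficient estimation by minimising a density power divergence.
\emph{Biometrika}, 85:549--559, 1998.

\bibitem[Bratsberg et~al.(2022)]{BTG}
A.~Bratsberg, M.~Thoresen and A.~Ghosh.
Exponential consistency of M-estimators in generalized linear mixed models.
arXiv:2207.12480, 2022.

\bibitem[Brunel et~al.(2019)]{BDS}
V.-E. Brunel, A.~S. Dalalyan and N.~Schreuder.
A nonasymptotic law of iterated logarithm for general M-estimators.
arXiv:1903.06576, 2019.

\bibitem[Fan and Song(2010)]{FS}
J.~Fan and R.~Song.
Sure independence screening in generalized linear models with NP-dimensionality.
\emph{Annals of Statistics}, 38:3567--3604, 2010.

\bibitem[Ledoux and Talagrand(1991)]{LT}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Liang et~al.(2015)]{LRS}
T.~Liang, A.~Rakhlin and K.~Sridharan.
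Learning with square loss: localization through offset Rademacher complexity.
In \emph{Conference on Learning Theory}, 2015.

\bibitem[Massart(2000)]{massart}
P.~Massart.
About the constants in Talagrand's concentration inequalities for empirical
processes. \emph{Annals of Probability}, 28:863--884, 2000.

\bibitem[Meir and Zhang(2003)]{MZ}
R.~Meir and T.~Zhang.
Generalization error bounds for Bayesian mixture algorithms.
\emph{Journal of Machine Learning Research}, 4:839--860, 2003.

\bibitem[Panchenko(2003)]{panchenko}
D.~Panchenko.
Symmetrization approach to concentration inequalities for empirical processes.
\emph{Annals of Probability}, 31:2068--2081, 2003.

\bibitem[Pinelis(1994)]{pinelis}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Annals of Probability}, 22:1679--1706, 1994.

\bibitem[van~de Geer(2008)]{vdG}
S.~A. van~de Geer.
High-dimensional generalized linear models and the lasso.
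\emph{Annals of Statistics}, 36:614--645, 2008.

\bibitem[Zekhnini et~al.(2026)]{ZEI}
I.~Zekhnini, P.~Escande and F.~Iutzeler.
Finite-sample concentration of the minimizers of nonconvex empirical risks.
arXiv:2612.12755, 2026.

\end{thebibliography}

\end{document}
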